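\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
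\newcommand{\balpha}{{\bm\alpha}}

\title{A Short Derivation of the Riccati Equilibrium in Competitive Battery Storage Dispatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Hu, Ludkovski and Zhang, which describes the feedback Nash equilibrium among $N$ heterogeneous battery operators by coupled Riccati equations. We work under their invertibility condition, with continuous coefficients and regular feedback profiles (locally Lipschitz, of linear growth, with $C^{1,2}$ costs). An exact formula for the cost of a unilateral deviation replaces dynamic programming, and one linear matrix equation replaces the expansion of the HJB system. For arbitrary volatilities, these show that an equilibrium with quadratic values exists precisely when the Riccati system is solvable on the whole horizon. If every battery has nonzero idiosyncratic noise, we also prove that all regular equilibria have quadratic values, which the original argument takes as an ansatz.
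\end{abstract}

\noindent\textbf{Keywords:} battery storage, feedback Nash equilibrium, linear-quadratic game, Lyapunov equation

\section{Introduction}

A large battery energy storage system (BESS) moves the price at which it trades. When several such assets share a grid, each operator's charging schedule changes the arbitrage revenue of the others, and dispatch becomes a dynamic game. \citet{HLZ} model this competition as a linear-quadratic (LQ) stochastic differential game with common noise. Their study of entry, coalitions and price spreads rests on their Theorem~3.1. It gives a Hamilton--Jacobi--Bellman (HJB) system for the game values, a formula for the equilibrium strategies, and six ordinary differential equations (ODEs) per operator for the coefficients of her quadratic value function.

In this article we reprove that theorem, starting from the observation that the six ODEs involve no optimization. They compute the cost of \emph{any} affine dispatch profile, and they are the blocks of one linear matrix equation. Competition enters only through a scalar fact: an operator who changes her rate by $\delta$ pays extra at rate $\gamma\delta^2+R\delta$, with $\gamma>0$. Equilibrium therefore means $R=0$.

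The usual route to feedback equilibria of LQ games goes back to \citet{SH}; see also \citet{BO}. Following it, \citet{HLZ} invoke the dynamic programming principle for each best response, insert the minimizers and a quadratic ansatz into the HJB system, expand seven groups of terms, and collect monomials. On this route a separate verification theorem is needed to conclude that a solution of the ODEs yields an equilibrium. \citet{MP} verify equilibria of McKean--Vlasov LQ games by a martingale argument. The closest result to our equivalence is due to \citet{SY}, who show that coupled Riccati equations are necessary and sufficient for affine closed-loop equilibria of general two-player games, building on the theory of forward-backward stochastic equations. Beyond affine strategies, \citet{PC} prove uniqueness among analytic feedbacks in deterministic games with analytic data.

The devices that we use are classical. Evaluating a fixed policy and then testing it for improvement is the idea of \citet{Howard}. Its LQ form, based on Lyapunov equations, is due to \citet{Kleinman}, and \citet{Handwerker} use it to compute equilibria of stochastic games. Our deviation formula is a completion of squares, and is a continuous-time instance of the performance difference identity of \citet{KL}. Appending a constant to the state is a standard way to make an affine system linear. The exponential weight in our uniqueness argument comes from the theory of backward equations with stochastic Lipschitz coefficients \citep{EH}.

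Our contribution is to arrange these ideas into a proof that uses no theorem of stochastic control. It needs no dynamic programming principle, adjoint equation or separate verification theorem, and the algebra reduces to one block-matrix product and rank-one terms. Two short steps, valid for all volatilities, give everything derived in the original proof together with its converse. A third step removes the quadratic ansatz for regular profiles when each battery has its own noise.

Section~\ref{sec:model} recalls the market and specifies the strategies. Section~\ref{sec:main} states the theorem and compares it with the original, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proof.

\section{Market Model with Competing BESS}\label{sec:model}

\subsection{State Dynamics}

The model is that of \citet{HLZ}. On $[0,T]$, the state $X=(Q,\bS)\in\R^{N+1}$ consists of the exogenous supply and the $N$ states of charge. Given charging rates $\balpha=(\alpha^1,\ldots,\alpha^N)^\top$, it follows
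\begin{equation}\label{eq:state}
dX_t=\begin{bmatrix}\kappa(\theta(t)-Q_t)\\ \ba(t)+\bb(t)Q_t+\balpha_t\end{bmatrix}dt+\Sigma\,dB_t ,
\end{equation}
where $B=(B^0,\ldots,B^N)$ is a standard Brownian motion. The entries of $\Sigma$ are $\Sigma_{00}=\sigma^0$, $\Sigma_{i0}=\sigma^i\rho^i$ and $\Sigma_{ii}=\sigma^i\sqrt{1-(\rho^i)^2}$ for $1\le i\le N$, and zero otherwise. The deterministic functions $\theta,\ba,\bb$, and the targets $\zeta^i$ below, are continuous. We use the column vectors
\[
x=(q,\bs),\qquad z=(q,\bs,1),\qquad Z_t=(Q_t,\bS_t,1).
\]
Norms are Euclidean, so $|z|\ge1$. We write $\sym A=\frac12(A+A^\top)$, and $\be_i$ for the $i$-th unit vector of $\R^N$.

\subsection{Objectives and Equilibrium}

Operator $i$ trades at the price $\bar P^i-c_1^i(q-\bw_i^\top\balpha)$, where $\bw_i^\top$ is row $i$ of a weight matrix $\bW$ with $w_{ii}=1$. Her running and terminal costs are
\[
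f^i(t,x,\balpha)=\alpha^i\big(\bar P^i-c_1^i(q-\bw_i^\top\balpha)+c_2^i\alpha^i\big)+c_3^i(s^i-\zeta^i(t))^2,
\qquad g^i(x)=c_4^i(s^i-\zeta^i(T))^2,
\]
with $c_1^i>0$ and $c_2^i,c_3^i,c_4^i\ge0$. Starting from $X_t=x$, she minimizes
\[
J^i(t,x;\balpha)=\E\Big[\int_t^T f^i(\tau,X_\tau,\balpha_\tau)\,d\tau+g^i(X_T)\Big].
\]

A \emph{profile} is a continuous feedback $\hat\balpha:[0,T]\times\R^{N+1}\to\R^N$ that is locally Lipschitz in $x$, uniformly in $t$, and satisfies $|\hat\balpha(t,x)|\le C|z|$. Under a profile, \eqref{eq:state} has a unique solution, which is Markov. Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
Z^*:=\sup_{t\le\tau\le T}|Z_\tau|\le C_0(|z|+B^*),\qquad B^*:=\sup_{t\le\tau\le T}|B_\tau-B_t|,
\end{equation}
with $C_0$ independent of $(t,x)$. Hence the costs $V^i(t,x):=J^i(t,x;\hat\balpha)$ are $O(|z|^2)$. The profile is \emph{regular} if all $V^i$ belong to $C^{1,2}([0,T]\times\R^{N+1})$, so that an HJB equation for them has a classical meaning.

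Operator $i$ may deviate to any progressively measurable rate $\beta$ with $\E\int_t^T\beta_\tau^2\,d\tau<\infty$, while the others keep their feedback rules. This adds $C_0\int_t^T|\beta_\tau|\,d\tau$ to the bound \eqref{eq:gronwall}, so $Z^*$ remains square integrable. A profile is a (Markovian Nash) \emph{equilibrium} if
\[
V^i(t,x)\le J^i(t,x;\beta,\hat\balpha^{-i})\qquad\text{for all }i,\ (t,x)\text{ and }\beta .
\]
Then $V^i$ is the best-response value, or game value, of operator $i$. The results are the same if only feedback deviations are allowed, since the necessity proof uses no others.

\section{HJB System and Riccati Characterization}\label{sec:main}

Let $\bc_1=(c_1^i)_i$ and $\bar\bP=(\bar P^i)_i$, where $(\cdot)_i$ stacks entries or rows vertically, and let $\bD$ be diagonal with entries $d_i=c_1^iw_{ii}+2c_2^i$. For $U\in C^{1,2}$ and $\balpha\in\R^N$, define the following function of $(t,x)$:
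\[
\cH^i[U;\balpha]:=\partial_tU+\kappa(\theta-q)\partial_qU+(\ba+\bb q+\balpha)^\top\partial_{\bs}U+\tfrac12\Tr(\Sigma\Sigma^\top\partial_x^2U)+f^i(t,x,\balpha).
\]
We parametrize quadratic values as
\begin{equation}\label{eq:quadratic}
V^i(t,x)=x^\top\Pi_\circ^i(t)\,x+r_0^i(t)q+\br^i(t)^\top\bs+u^i(t),\qquad
\Pi_\circ^i=\begin{bmatrix}p_0^i&\bp^{i\top}\\ \bp^i&\bP^i\end{bmatrix},
\end{equation}
with $\bP^i$ symmetric. The \emph{Riccati system} consists of the equations, for $i=1,\ldots,N$,
\begin{equation}\label{eq:ode}
\left\{\begin{aligned}
-\dot\bP^i&=c_1^i\sym(\bk_2^{i\top}\bk_5^i)+c_2^i\bk_2^{i\top}\bk_2^i+c_3^i\be_i\be_i^\top-\bP^i\bK_2-\bK_2^\top\bP^i,\\
-\dot\bp^i&=\tfrac12c_1^i(k_4^i\bk_2^i-k_1^i\bk_5^i)^\top-c_2^ik_1^i\bk_2^{i\top}-\kappa\bp^i+\bP^i(\bk_1+\bb)-\bK_2^\top\bp^i,\\
-\dot\br^i&=(c_1^ik_6^i+2c_2^ik_3^i-\bar P^i)\bk_2^{i\top}+c_1^ik_3^i\bk_5^{i\top}-2c_3^i\zeta^i\be_i\\
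&\qquad+2\kappa\theta\bp^i-\bK_2^\top\br^i+2\bP^i(\ba-\bk_3),\\
-\dot p_0^i&=-c_1^ik_1^ik_4^i+c_2^i(k_1^i)^2-2\kappa p_0^i+2\bp^{i\top}(\bk_1+\bb),\\
-\dot r_0^i&=\bar P^ik_1^i+c_1^i(k_3^ik_4^i-k_1^ik_6^i)-2c_2^ik_1^ik_3^i+\kappa(2\theta p_0^i-r_0^i)\\
&\qquad+\br^{i\top}(\bk_1+\bb)+2\bp^{i\top}(\ba-\bk_3),\\
-\dot u^i&=-\bar P^ik_3^i+c_1^ik_3^ik_6^i+c_2^i(k_3^i)^2+c_3^i(\zeta^i)^2+\kappa\theta r_0^i+\br^{i\top}(\ba-\bk_3)+\Tr(\Sigma\Sigma^\top\Pi_\circ^i),
\end{aligned}\right.
\end{equation}
the terminal conditions
\begin{equation}\label{eq:terminal}
(\bP^i,\bp^i,\br^i,p_0^i,r_0^i,u^i)(T)=c_4^i\big(\be_i\be_i^\top,\ \mathbf 0,\ -2\zeta^i(T)\be_i,\ 0,\ 0,\ \zeta^i(T)^2\big),
\end{equation}
and the gain relations, with $\bM:=(\bI_N+\bD^{-1}\diag(\bc_1)\bW)^{-1}$,
\begin{equation}\label{eq:gains}
[\,\bk_1,\ \bK_2,\ \bk_3\,]=\bM\bD^{-1}\big(\,[\,c_1^j-2\be_j^\top\bp^j,\ \ 2\be_j^\top\bP^j,\ \ \be_j^\top\br^j+\bar P^j\,]\,\big)_j .
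\end{equation}
Throughout, $\bk_4=\mathbf 1_N-\bW\bk_1$, $\bK_5=\bW\bK_2$ and $\bk_6=\bW\bk_3$ are abbreviations. The scalar $k_m^i$ is entry $i$ of $\bk_m$, and $\bk_2^i,\bk_5^i$ are the $i$-th rows of $\bK_2,\bK_5$.

\begin{theorem}[General Case]\label{thm:main}
Assume that $\bI_N+\bD^{-1}\diag(\bc_1)\bW$ is invertible.
\begin{enumerate}[(i)]
\item A regular profile $\hat\balpha$ with costs $V^1,\ldots,V^N$ is an equilibrium if and only if
\begin{equation}\label{eq:strategy}
\hat\balpha=\bM\bD^{-1}\big(\bc_1q-(\partial_{s^j}V^j)_j-\bar\bP\big).
\end{equation}
In that case the game values solve the HJB system
\begin{equation}\label{eq:hjb}
\inf_{\beta\in\R}\cH^i[V^i;(\beta,\hat\balpha^{-i})]=0,\qquad V^i(T,\cdot)=g^i,\qquad i=1,\ldots,N.
\end{equation}
\item For a profile $\hat\balpha$, the following are equivalent:
\begin{enumerate}[(a)]
\item it is a regular equilibrium whose values are quadratic in $x$;
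\item it is an equilibrium and is affine in $x$;
\item the system \eqref{eq:ode}--\eqref{eq:gains} has a solution on $[0,T]$, and $\hat\balpha=\bk_1q-\bK_2\bs-\bk_3$.
\end{enumerate}
At most one profile has these properties. Its game values are \eqref{eq:quadratic}, with the solution in (c) as coefficients.
\item If $\Sigma_{ii}\ne0$ for $i=1,\ldots,N$, then every regular equilibrium has the properties in (ii).
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Parts (i) and (ii) give equations (9)--(15) of \citet{HLZ}. Their argument consists of the necessity half of (i) and the passage from the ansatz (a) to (c). Part (iii) shows that the ansatz is automatic when all assets carry idiosyncratic noise. If some $\Sigma_{ii}$ vanishes, neither their argument nor ours excludes further, non-affine equilibria. As in their paper, whether the Riccati system is solvable on a given horizon is a separate question. Under the hypothesis of (iii), blow-up of that system means that no regular equilibrium exists.

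\begin{remark}
In the equation for $r_0^i$, display (13) of \citet{HLZ} has $c_1^i(k_3^ik_4^i+k_1^ik_6^i)$. The plus sign is a misprint: the expansion in their appendix has the minus sign, as in \eqref{eq:ode}. We have also supplied a missing transpose in the term $\bar P^i\bk_2^{i\top}$.
\end{remark}

\begin{remark}
\citet{HLZ} introduce measurable feedbacks and leave regularity implicit. Any feedback satisfying their conclusion is affine, and hence regular in our sense. Some restriction is needed, as the following example shows. Take $N=2$, $w_{ij}=c_1^i=1$, and let $\bar P^i,c_2^i,c_3^i,c_4^i,a^i,b^i,\sigma^i$ vanish for $i=1,2$. Let both operators play $q/6$ if $s^1=s^2$, and $q/3$ otherwise. In both cases each pays at rate $-q^2/9$. Consider any deviation for which the state equation has a solution. Off the diagonal it costs $\beta(\beta-2q/3)\ge-q^2/9$. At almost every time spent on the diagonal, the absolutely continuous function $S^1-S^2$ has zero derivative, so $\beta=q/6$. Thus no deviation is profitable. The values are smooth and independent of $\bs$, so \eqref{eq:strategy} prescribes $q/3$ everywhere, and this discontinuous feedback violates it.
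\end{remark}

\section{Conclusion}\label{sec:conclusion}

The Riccati system of the storage game is made of two linear pieces. A Lyapunov equation maps dispatch gains to costs, and a static Cournot condition maps marginal costs back to gains. Affine equilibria are exactly the fixed points. With idiosyncratic noise in every battery, they are the only regular equilibria. We leave open whether this last statement holds for degenerate noise.

\appendix
\section{Appendix}
\subsection{Proofs for Section~\ref{sec:main}}\label{app:proofs}

Let $U\in C^{1,2}$ satisfy $|U|\le C|z|^2$ and $U(T,\cdot)=g^i$. If $\balpha$ is generated by a profile or by a unilateral deviation from one, then
\begin{equation}\label{eq:ito}
J^i(t,x;\balpha)-U(t,x)=\E\int_t^T\cH^i[U;\balpha_\tau](\tau,X_\tau)\,d\tau
\end{equation}
whenever the integrand is integrable on $[t,T]\times\Omega$. Indeed, apply It\^o's formula to $U(\tau,X_\tau)$ until $X$ leaves a ball, and let the radius grow. Dominated convergence applies because $Z^*\in L^2$.

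\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Under any regular profile, the Markov property makes $V^i(\tau,X_\tau)+\int_t^\tau f^i$ a martingale. Its It\^o drift is continuous and must vanish, in particular at the arbitrary starting point. Thus
\begin{equation}\label{eq:zero}
\cH^i[V^i;\hat\balpha]=0 .
\end{equation}
As a function of $\alpha^i$, $\cH^i$ is a parabola with leading coefficient $\gamma_i=c_1^iw_{ii}+c_2^i>0$. Hence, for $\delta\in\R$,
\begin{equation}\label{eq:parabola}
\cH^i[V^i;\hat\balpha+\delta\be_i]=\gamma_i\delta^2+R^i\delta,\qquad
(R^j)_j:=(\bD+\diag(\bc_1)\bW)\hat\balpha-\bc_1q+\bar\bP+(\partial_{s^j}V^j)_j .
\end{equation}
Since $(\bD+\diag(\bc_1)\bW)^{-1}=\bM\bD^{-1}$, condition \eqref{eq:strategy} says that all $R^i$ vanish. Write a deviation as $\beta_\tau=\hat\alpha^i(\tau,X_\tau)+\delta_\tau$, where $X$ is the deviated state. Then \eqref{eq:ito} reads
\begin{equation}\label{eq:deviation}
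J^i(t,x;\beta,\hat\balpha^{-i})-V^i(t,x)=\E\int_t^T\big(\gamma_i\delta_\tau^2+R^i(\tau,X_\tau)\delta_\tau\big)\,d\tau .
\end{equation}

If all $R^i$ vanish, the integrand is integrable and nonnegative. So $\hat\balpha$ is an equilibrium, and \eqref{eq:parabola} gives \eqref{eq:hjb}. Otherwise, by continuity, $R^i(t,x)\neq0$ for some $i$, $x$ and $t<T$. Take the feedback $\delta=-\chi R^i/(2\gamma_i)$, where $\chi$ is smooth and compactly supported, $0\le\chi\le1$ and $\chi(x)=1$. Then $\hat\balpha+\delta\be_i$ is a profile, and the integrand equals $-\chi(2-\chi)(R^i)^2/(4\gamma_i)$. This is bounded, continuous, nonpositive, and negative at $\tau=t$. The deviation is therefore strictly profitable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We first compute the costs of an \emph{arbitrary} affine profile $\hat\balpha=Kz$. Write $K=[\bk_1,-\bK_2,-\bk_3]$, with rows $K^i$, without imposing \eqref{eq:gains}. Set
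\[
F=\begin{bmatrix}-\kappa&0&\kappa\theta\\ \bk_1+\bb&-\bK_2&\ba-\bk_3\\ 0&0&0\end{bmatrix},
\qquad
\begin{aligned}
\ell^i&=[0,\,0,\,\bar P^i]-c_1^i[k_4^i,\,\bk_5^i,\,k_6^i]+c_2^iK^i,\\
y^i&=[0,\,\be_i^\top,\,-\zeta^i],
\end{aligned}
\]
so that $Z$ has drift $FZ$ and $f^i=(K^iz)(\ell^iz)+c_3^i(y^iz)^2$. For a symmetric $C^1$ matrix function $\Pi^i$, write
\[
\Pi^i=\begin{bmatrix}p_0^i&\bp^{i\top}&r_0^i/2\\ \bp^i&\bP^i&\br^i/2\\ r_0^i/2&\br^{i\top}/2&u^i\end{bmatrix},
\qquad
A=2\Pi^iF+K^{i\top}\ell^i+c_3^iy^{i\top}y^i+\Tr(\Sigma\Sigma^\top\Pi_\circ^i)\diag(0,\ldots,0,1).
\]
By the definition of $\cH^i$, we have $\cH^i[z^\top\Pi^iz;Kz]=z^\top(\dot\Pi^i+A)z$. For fixed $K$, the Lyapunov equation
\begin{equation}\label{eq:lyapunov}
-\dot\Pi^i=\sym A,\qquad \Pi^i(T)=c_4^i\,y^i(T)^\top y^i(T),
\end{equation}
is a linear ODE, so it has a unique solution on $[0,T]$. With $U=z^\top\Pi^iz$, the integrand in \eqref{eq:ito} vanishes. Hence $V^i=z^\top\Pi^iz$: every affine profile is regular and has costs of the form \eqref{eq:quadratic}.

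Equation \eqref{eq:lyapunov} is \eqref{eq:ode}--\eqref{eq:terminal}. With blocks indexed by $q,\bs,1$, the six right-hand sides of \eqref{eq:ode} are, in order,
\[
\sym A_{\bs\bs},\qquad \tfrac12(A_{\bs q}+A_{q\bs}^\top),\qquad A_{\bs1}+A_{1\bs}^\top,\qquad A_{qq},\qquad A_{q1}+A_{1q},\qquad A_{11}.
\]
Moreover $\partial_{s^j}V^j=\be_j^\top(2\bp^jq+2\bP^j\bs+\br^j)$, so for an affine profile \eqref{eq:strategy} is \eqref{eq:gains}.

Part (i) now shows that (b) and (c) are equivalent, and we have just seen that (b) implies (a). Conversely, (a) implies (b) by \eqref{eq:strategy}. Finally, after substitution of \eqref{eq:gains}, the right-hand side of \eqref{eq:ode} is polynomial in the unknowns, so there is at most one solution.
\end{proof}

The remaining part has no counterpart in the original proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\hat\balpha$ be a regular equilibrium with values $V^i$. Let $(\Pi^i)_i$, with gains $K$, solve the Riccati system on its maximal interval $I\subseteq[0,T]$ containing $T$. Fix $[t_0,T]\subseteq I$ and define there
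\[
U^i=z^\top\Pi^iz,\qquad \Delta=(V^i-U^i)_i,\qquad \Lambda=(\partial_x\Delta)\Sigma .
\]
Both $\cH^i[V^i;\hat\balpha]$ and $\cH^i[U^i;Kz]$ vanish, by \eqref{eq:zero} and \eqref{eq:lyapunov}. So along the state driven by $\hat\balpha$ from $(t,x)$,
\[
d\Delta=h\,d\tau+\Lambda\,dB_\tau,\qquad h^i=\cH^i[U^i;Kz]-\cH^i[U^i;\hat\balpha].
\]
The $\balpha$-gradient of $\cH^i[U^i;\balpha]$ is linear in $(z,\balpha)$ with bounded coefficients, and both feedbacks are $O(|z|)$. Thus $|h|\le C|z|\,|\hat\balpha-Kz|$. The pairs $(\hat\balpha,V)$ and $(Kz,U)$ both satisfy \eqref{eq:strategy}, and for $j\ge1$ the only nonzero entry in column $j$ of $\Sigma$ is $\Sigma_{jj}$. Therefore
\begin{equation}\label{eq:gap}
\hat\balpha-Kz=-\bM\bD^{-1}(\partial_{s^j}\Delta^j)_j=-\bM\bD^{-1}(\Lambda_{jj}/\Sigma_{jj})_j ,
\end{equation}
and $|h|\le\lambda|z||\Lambda|$ for a constant $\lambda$. With $\Gamma_\tau=\exp(\lambda^2\int_t^\tau|Z_v|^2dv)$, the process $\Gamma|\Delta|^2$ has drift
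\[
\Gamma\big(\lambda^2|Z|^2|\Delta|^2+2\Delta^\top h+|\Lambda|^2\big)\ \ge\ \Gamma\big(\lambda|Z||\Delta|-|\Lambda|\big)^2\ \ge\ 0,
\]
so it is a local submartingale.

For $\tau\le t+\eta$, this process is bounded by $C(Z^*)^4\exp(\lambda^2\eta(Z^*)^2)$. By the reflection principle, $\E\exp(\varepsilon(B^*)^2)<\infty$ for some $\varepsilon>0$ depending only on $N$ and $T$. Fix $\eta>0$ with $2\lambda^2C_0^2\eta<\varepsilon$. By \eqref{eq:gronwall} the bound is then integrable for every starting point, and so
\[
|\Delta(t,x)|^2\le\E\big[\Gamma_{t'}|\Delta(t',X_{t'})|^2\big]\qquad\text{for }t_0\le t\le t'\le\min(t+\eta,T).
\]
Since $\Delta(T,\cdot)=0$, finitely many backward steps give $\Delta=0$ on $[t_0,T]$. As $t_0\in I$ was arbitrary, \eqref{eq:gap} yields $\hat\balpha=Kz$ on $I$.

The bound $|\hat\balpha|\le C|z|$ now shows that $K$ is bounded on $I$. Then \eqref{eq:lyapunov} is a linear equation with bounded coefficients, so no $\Pi^i$ can blow up. Hence $I=[0,T]$, and (c) holds.
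\end{proof}

\end{document}
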